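# A Simple Split-and-Merge Proof for Adaptive Phenotype Testing

Claude

*Autonomous unpublished manuscript*

**Abstract:** In adaptive phenotype testing, each of $k$ phenotypes is the AND or the OR of an unknown nonempty set of at most $d$ out of $n$ items. One test evaluates all the phenotypes on a chosen subset. Chin, Leung and Yiu showed that $4d\lceil\sqrt{k/2}\,\rceil\lceil\log_2 n\rceil$ tests suffice to find all the sets and their mechanisms. Their proof tracks the binary prefixes of each phenotype's items, groups the phenotypes by mechanism, and combines their searches through a conflict graph.

We prove the same bound with a single rule: split every pool in two, test the parts, and merge pools that have no positive phenotype in common. The rule is run once directly and once with complemented tests. It keeps no prefixes, builds no graph, and makes no decision about mechanisms until all testing is over. The algorithm is deterministic and need not know $d$.

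## 1 Introduction

A knockout experiment switches off some genes of an organism and records which observable traits, or *phenotypes*, remain. A phenotype with the *OR-mechanism* is present when at least one of its responsible genes is active. A phenotype with the *AND-mechanism* requires all of them. Experiments are costly, but each shows many phenotypes at once. The *adaptive phenotype testing (APT) problem* of Chin, Leung and Yiu [2] asks for the responsible genes (*items*) and the mechanism of every phenotype, using few experiments (*tests*). Each test may depend on earlier outcomes.

For a single OR-phenotype this is combinatorial group testing [4], where repeated binary search finds $d$ items among $n$ with $O(d\log n)$ tests. Treating $k$ phenotypes separately multiplies the cost by $k$. The main theorem of [2], Theorem 3 there, reduces this factor to $O(\sqrt k)$: even with unknown mechanisms, $4d\lceil\sqrt{k/2}\,\rceil\lceil\log_2 n\rceil$ tests suffice. We know of no proof of this bound other than the one in [2].

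Shared tests also arise in the computation of sparse Jacobian matrices. Curtis, Powell and Reid [3] group columns whose supports are disjoint, and the adaptive recovery of an unknown sparsity pattern is studied in [5, 6]. That problem corresponds to having only OR-phenotypes.

### 1.1 Our contributions

We give a simpler proof of the theorem of [2], with no loss in the constant. The original proof sets up a prefix search for each phenotype and then shows that the searches can share tests without interference. Our proof has no individual searches to combine. It maintains one partition of the items at a time, and two observations replace the bookkeeping.

- If pools are merged only when they have no positive phenotype in common, then the responsible items of an OR-phenotype are exactly those that never occur in a test negative for it.
- An AND-phenotype is positive on at most one pool of a partition. It therefore never prevents a merge, and does not have to be recognized or set aside.

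| | Proof in [2] | This proof |
|---|---|---|
| State between rounds | prefix lists for all phenotypes | one partition of the items per run |
| Sharing of tests | conflict graph on prefixes | merge pools with disjoint outcomes |
| Mechanisms | inferred during the search and used to group the phenotypes | read off at the end |
| Responsible items | assembled digit by digit | found by elimination |

Table 1. Comparison of the two proofs

Three ideas are taken from [2]: splitting by binary digits, exchanging AND and OR by complementation, and counting pairs once no further merge is possible. In particular, our Lemma 2 adapts the count in Lemma 1 of [2]. Decoding by elimination is standard in non-adaptive group testing [1, 7]. Our contribution is the procedure that lets these ideas work without prefix lists or knowledge of the mechanisms. Everything we use is proved below.

## 2 Preliminaries

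Let $U$ be a set of $n$ items. For $r=1,\dots,k$, the phenotype $P_r:2^U\to\{0,1\}$ has a hidden set $U_r\subseteq U$ of responsible items, with $1\le |U_r|\le d$. It is of one of two kinds:

- an *OR-phenotype*, for which $P_r(S)=1$ if and only if $S\cap U_r\ne\emptyset$;
- an *AND-phenotype*, for which $P_r(S)=1$ if and only if $U_r\subseteq S$.

A test on $S\subseteq U$ returns $P_1(S),\dots,P_k(S)$. It is *positive for $r$* if $P_r(S)=1$, and *negative for $r$* otherwise. The task is to find every $U_r$ and its mechanism. When $|U_r|=1$ the two mechanisms define the same function, so either may be reported.

The *dual* of $P_r$ is
$$P_r^*(S)=1-P_r(U\setminus S).$$
By De Morgan's laws, it has the same responsible items and the opposite mechanism. One test on $U\setminus S$ evaluates all $k$ duals on $S$.

No test is needed when $n=1$, so we assume $n\ge2$. Put $L=\lceil\log_2 n\rceil$ and give the items distinct binary strings of length $L$.

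## 3 An APT algorithm for general $k$ and $d$

### 3.1 Splitting and merging

The following procedure maintains a partition of $U$ into *pools*.

**Procedure Split-and-Merge.** Start with the single pool $U$. In round $i=1,\dots,L$:

1. Split each pool in two according to the $i$-th digit of its items, omitting empty parts.
2. Test each pool $S$ and give it the *label* $\{r : P_r(S)=1\}$.
3. While two pools have disjoint labels, replace them by their union, labelled by the union of their labels.

An item *survives for $r$* if every tested pool containing it is positive for $r$.

**Lemma 1:** If $P_r$ is an OR-phenotype, the items that survive for $r$ are exactly those of $U_r$. If $P_r$ is an AND-phenotype with $|U_r|\ge2$, no item survives for $r$.

**Proof:** Suppose $v$ survives for $r$, and let $S_i$ be the pool containing $v$ that is tested in round $i$. All items of $S_i$ agree with $v$ in digit $i$, so
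$$S_1\cap\dots\cap S_L=\{v\}.$$
If $P_r$ is an AND-phenotype, then $U_r\subseteq S_i$ for every $i$. Hence $U_r=\{v\}$, which proves the second statement.

Let $P_r$ be an OR-phenotype. The label of $S_i$ contains $r$, so the other tested pools merged with $S_i$ in round $i$ are negative for $r$ and contain no item of $U_r$. Since $S_{i+1}$ is a part of the merged pool,
$$S_{i+1}\cap U_r\subseteq S_i\qquad(1\le i<L).$$
The positive pool $S_L$ contains some $u\in U_r$. By these inclusions $u$ lies in every $S_i$, so $v=u\in U_r$. Conversely, an item of $U_r$ makes every test containing it positive for $r$, so it survives. □

### 3.2 The number of tests

**Lemma 2:** Suppose $x$ of the phenotypes are OR-phenotypes and the rest are AND-phenotypes. Then the number $c$ of pools at the start of any round satisfies
$$c(c-1)\le x\,d(d-1).$$

**Proof:** In the first round $c=1$. A later round starts with the pools left by step 3, so every two of their labels share a phenotype. The pools tested in step 2 were disjoint, so each OR-phenotype occurred in at most $d$ labels and each AND-phenotype in at most one. Merging does not increase these numbers. Of the $c(c-1)$ ordered pairs of distinct pools, an OR-phenotype is therefore shared by at most $d(d-1)$, and an AND-phenotype by none. □

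**Theorem 1:** For $k\ge2$ and $d\ge1$, the APT problem with $k$ phenotypes of unknown mechanisms, each having between $1$ and $d$ responsible items, can be solved deterministically with at most
$$\big((2d-1)\sqrt{2k}+2\big)\lceil\log_2 n\rceil\;\le\;4d\big\lceil\sqrt{k/2}\,\big\rceil\lceil\log_2 n\rceil$$
tests.

**Proof:** Run Split-and-Merge once on $P_1,\dots,P_k$ and once on their duals. If some item survives for $r$ in the first run, Lemma 1 shows that $P_r$ is the OR of the survivors. Otherwise $P_r$ is an AND-phenotype. Its dual is then an OR-phenotype, so $U_r$ is the set of survivors in the second run.

Let $a$ and $b$ be the largest numbers of pools at the start of a round in the first and second run, respectively. At most $2(a+b)L$ tests are made. Each phenotype counts as OR in one run and as AND in the other, once we fix either mechanism for those with $|U_r|=1$. Adding the bounds of Lemma 2 for the two runs gives
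$$a(a-1)+b(b-1)\le k\,d(d-1).$$
As $k\ge2$,
$$(2a+2b-2)^2\le 2(2a-1)^2+2(2b-1)^2\le 8k\,d(d-1)+4\le 2k(2d-1)^2 .$$
Therefore
$$2(a+b)\le(2d-1)\sqrt{2k}+2\le 2d\sqrt{2k}=4d\sqrt{k/2}.\qquad\square$$

## 4 Special cases

The proof of the theorem is complete. The bound also extends to two cases excluded by our conventions.

### 4.1 One phenotype ($k=1$)

List the phenotype twice and apply Theorem 1. This takes at most $4dL$ tests, which is the value of $4d\lceil\sqrt{k/2}\,\rceil L$ at $k=1$.

### 4.2 Phenotypes with no responsible item ($n\ge2$)

If $U_r=\emptyset$ is allowed, then $P_r$ may be constant. Two preliminary tests, on $\emptyset$ and on $U$, identify the constant phenotypes, which we then ignore. These tests fit within the bound of Theorem 1.

- If $d\ge2$, the bound allows at least eight tests per digit, while the two runs together spend at most four on the first digit.
- If $d=1$, all remaining phenotypes are OR-phenotypes and the first run is enough. By Lemma 2 it starts every round with one pool, so the total is at most $2L+2\le4L\le(\sqrt{2k}+2)L$.

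## 5 Conclusions

The bound of Chin, Leung and Yiu follows from two runs of one procedure, whose tests depend only on the digits of the items and the observed outcomes. Correctness is a chain of inclusions, and the cost is a count of pairs. The procedure never uses the value of $d$. The two runs are independent, so they can be performed side by side in $\lceil\log_2 n\rceil$ stages. We make no claim that the bound is optimal, and the sharper bounds of [2] for special values of $k$ and $d$ are separate results that we have not treated.
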